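# Leading with Promises: Learning to Match the Best Dynamic Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online generalized principal-agent model of Wu, Zhong and Yang, a principal faces a discounting agent with private types, private rewards and hidden actions, and is compared with the best one-shot mechanism. We compare her instead with the best of *all* algorithms, designed with full knowledge of the instance. This benchmark can use threats and promises, and can be larger by a factor equal to the number of types. For finite outcome spaces we show that it is learnable, at two very different speeds. On every fixed instance, one algorithm has regret $O(\log T\log\log T)$ without knowing the agent's rewards, the type and outcome distributions, the discount factor or the horizon. In the worst case the optimal regret is $\Theta(T/\log T)$. The upper bound holds for any fixed discount factor and instances of size up to $T^{1/5}$. The lower bound uses a small constant discount factor, $O(\log T)$ actions and outcomes, and one unknown real number.

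## 1 Introduction

A principal who meets the same agent repeatedly can reward or punish him later for what he does now. Learning algorithms usually give up this instrument. They delay their reactions until the agent behaves almost myopically, and they are compared with the best mechanism against a myopic agent.

Wu, Zhong and Yang (2025) carry out this program when types, actions and the agent's rewards are all hidden, and obtain $\tilde O(\sqrt T)$ regret. In their Section 2.3 they note that the principal's true optimum ranges over all algorithms, and set it aside as intractable. We take that optimum as the benchmark. Three difficulties arise.

(i) *Reward angles are not enough.* The source paper learns the direction of each type's reward vector. Dynamic incentives also depend on the lengths of these vectors, on the discount factor, and on actions that a myopic agent never takes.

(ii) *Delay cannot be used throughout.* The mechanism being learned works only because the agent looks ahead.

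(iii) *There is no money.* Estimation errors are usually absorbed by a small bonus. Here the only currency is future treatment, and an optimal mechanism may spend nearly all of it.

Our question is the following.

> *Can an uninformed principal earn as much as the best algorithm tailored to the instance, and how quickly?*

She can. Her regret is nearly logarithmic on every instance, with no genericity condition and for every way the agent may break ties. Uniformly over instances it is $O(T/\log T)$, and this rate cannot be improved.

Our algorithm learns the agent's one-step Bellman operator from his choice among lotteries over future treatments. It then plans with this operator, giving the agent a tiny share of the principal's profit. The share must be paid in promises, so the main task is to bound the cost of keeping some promises in reserve. That cost determines both rates.

### 1.1 Related works

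**Learning against non-myopic agents.** Amin et al. (2013), Haghtalab et al. (2022), Wu et al. (2025) and Zuo (2026) use static benchmarks. The closest work is Li and Lin (2026), who obtain instance-dependent $O(\log^2T)$ regret against a dynamic benchmark in persuasion. There actions are observed, utilities are known and satisfy regularity conditions, and only the receiver's prior is unknown. Their protocol has no reports, so neither model contains the other. We know of no earlier dynamic guarantee in the present model. Nearly linear lower bounds are known for learning static contracts (Zhu et al., 2023). Ours has a different cause, since the static problem in our hard instances is trivial.

**Dynamic contracts.** Promised utility as a state variable goes back to Spear and Srivastava (1987) and Abreu et al. (1990). Guo and Hörner (2015) study mechanisms without money, and Zhang and Conitzer (2021) compute dynamic mechanisms. These works take the environment as known.

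**Borrowed ideas.** Eliciting preferences through randomly executed choices is classical (Becker et al., 1964; Abreu and Matsushima, 1992). Our lottery has the form used in the proof of Lemma 2.1 of Wu et al. (2025), and the delay comes from the learning papers above. Profit sharing as a repair for approximate incentives appears, with money, in Madarász and Prat (2017) and Dütting et al. (2021).

### 1.2 Notation

We write $C,C_0$ for absolute constants, and $C_\gamma$, $C_{\mathscr P}$ for constants depending only on the discount factor or only on the instance. A number also denotes the corresponding constant function.

### 1.3 Roadmap

Section 2 defines the benchmark. Section 3 presents the algorithm and the upper bounds, Section 4 the lower bound, and Section 5 the remaining questions. Proofs are in the appendices.

## 2 Problem formulation

### 2.1 The online generalized principal-agent model

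The sets of types $\Theta$, principal's actions $\mathcal X$, agent's actions $\mathcal A$ and outcomes $\mathcal O$ are finite, with $|\Theta|\ge2$. An instance $\mathscr P=(f,V,F,\gamma)$ consists of a type distribution $f$, mean agent rewards $V(\theta,x,a)\in[0,1]$, outcome laws $F_{\theta,x,a}$, and a discount factor $\gamma\in(0,1)$. Put
$$S=|\Theta||\mathcal X||\mathcal A||\mathcal O|,\qquad H=1/(1-\gamma).$$

Round $t$ proceeds as follows.

1. The principal announces a *menu* $\pi_t$, which gives a distribution $\pi_t(s,\cdot)$ on $\mathcal X$ for each report $s\in\Theta$.
2. The agent privately draws a fresh type $\theta_t\sim f$ and reports $s_t$.
3. He sees $x_t\sim\pi_t(s_t,\cdot)$ and privately chooses $a_t$.
4. The outcome $o_t\sim F_{\theta_t,x_t,a_t}$ is drawn. The principal observes $y_t=(s_t,x_t,o_t)$ and earns $u(o_t)\in[0,1]$.

An *algorithm* maps each public history measurably to a distribution over the next announcement. The agent knows the instance, the algorithm and the horizon $T$. A *best response* maximizes his expected discounted reward after every history. The principal knows only the four sets and the function $u$.

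We depart from Wu et al. (2025) in two ways. First, her outcome and realized reward take values in a known finite set, and we fold the reward into the outcome. Her expected rewards remain unknown because $F$ is unknown. Second, an announcement may include the results of her coin tosses.

Define
$$\overline V=\mathbb E_\theta\max_{x,a}V(\theta,x,a),\qquad \underline V=\min_x\mathbb E_\theta\max_aV(\theta,x,a),\qquad\kappa=\overline V-\underline V.$$

**Assumption 2.1.** $\kappa>0$.

This says only that some type of positive probability cares what the principal does.

### 2.2 Regret and the dynamic oracle benchmark

Let $\mathrm{OPT}_T$ be the supremum of $\mathbb E\sum_{t\le T}u(o_t)$ over all algorithms and all best responses to them. These algorithms may depend on $\mathscr P$ and $T$. The myopic benchmark of the source paper is $u_*=\mathrm{OPT}_1$.

**Lemma 2.1.** *The limit $g=\lim_T\mathrm{OPT}_T/T$ exists, and $\mathrm{OPT}_T\le Tg$ for all $T$. For every $\gamma$ and $K\ge2$, some instance with $K$ types has $u_*=1/K$ and $g=1$.*

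*Proof.* See Appendix A.1.

We give the benchmark its favorite best response and the learner her least favorite:
$$\mathrm{Regret}(T)=Tg-\inf_{\text{best responses}}\mathbb E\sum_{t\le T}u(o_t).$$

## 3 Algorithm pipeline and regret upper bounds

**Theorem 3.1 (Informal).** *The principal can achieve regret $O(\log T\log\log T)$ on every instance. With a different tuning she achieves $O(T/\log T)$ uniformly.*

### 3.1 Reformulating algorithms through promises

Normalize the agent's reward to $v=(V-\underline V)/\kappa$. A *response* $\sigma$ assigns a report to each $\theta$ and an action to each $(\theta,x)$. The myopic value $\mu(\pi)=\max_\sigma\mathbb E_{\pi,\sigma}v$ of a menu lies in $[0,1]$, since a constant report secures $0$. The deterministic menu $\pi^+$ that lists each type's favorite action has value $1$. The constant menu $\pi^-$ that attains $\underline V$ has value $0$.

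A *stage* is a pair $(\pi,c)$, where $c$ maps observations $y$ to $[0,1]$. Its *value* is
$$\Psi(\pi,c)=\max_\sigma Q(\pi,c,\sigma),\qquad Q(\pi,c,\sigma)=\mathbb E_{\pi,\sigma}[(1-\gamma)v+\gamma c(y)].$$
A maximizer is an *optimal response*. The operator $\Psi$ is monotone in $c$ and $\gamma$-Lipschitz in the supremum norm. For constant $z$ we have $\Psi(\pi^-,z)=\gamma z$ and $\Psi(\pi^+,z)=1-\gamma+\gamma z$.

Under any algorithm, the *promise* $w_t$ is the agent's optimal value of $(1-\gamma)\mathbb E\sum_{j=t}^T\gamma^{j-t}v_j$ before round $t$. Since types are independent, it depends only on the public history. After the announcement, let $c_t(y)$ be the promise that would follow observation $y$. Backward induction gives
$$w_t=\mathbb E[\Psi(\pi_t,c_t)\mid\text{past}],\qquad w_{t+1}=c_t(y_t),\qquad 0\le w_t\le1-\gamma^{T-t+1}.\tag{1}$$
A best response uses in round $t$ an optimal response to $(\pi_t,c_t)$, possibly random but independent of $\theta_t$.

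### 3.2 The price of capping promises

For $\rho\in(0,1/4]$, call a stage *capped* if $c\le1-\rho$. Capped stages have values in $[0,1-\gamma\rho]$, and $(\pi^-,0)$ and $(\pi^+,1-\rho)$ attain the endpoints. On this interval define $J_0=0$ and
$$J_{j+1}(w)=\sup\,\mathbb E[u+J_j(c)].$$
The supremum is over finite lotteries of capped stages, each paired with an optimal response, whose mean value is $w$. Each $J_j$ is concave with values in $[0,j]$. Put
$$\bar J_j=\sup_{w\le1-\rho}J_j(w),\qquad\Delta_n(\rho)=\max\{0,\ ng-\bar J_n\}.$$
Decreasing $\rho$ can only decrease $\Delta_n(\rho)$.

**Lemma 3.1 (Price of capping).**

*(a) If $n\ge C_{\mathscr P}$ and $\rho\le n^{-C_{\mathscr P}}$, then $\Delta_n(\rho)\le1$.*

*(b) For every instance and $n\ge2$, $\Delta_n(e^{-\sqrt n})\le C_\gamma n/\log n$.*

*Proof.* See Appendices A.2–A.4.

### 3.3 Eliciting the agent's operator

A *deal* $D=(\pi,c,\pi^1,\pi^0)$ is a stage together with two deterministic menus. To run it, the principal announces $\pi$ once and observes $y$. With probability $c(y)$ she then repeats $\pi^1$, and otherwise she repeats $\pi^0$. If run forever, the deal is worth
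$$W(D)=\Psi\big(\pi,\ c\,\mu(\pi^1)+(1-c)\,\mu(\pi^0)\big)$$
to the agent.

Fix a set $\mathcal D$ of $N$ deals and a finite codebook $\mathcal N$ of instances. For any instance, center the vector $W\in\mathbb R^{\mathcal D}$ and scale it to a unit vector $\bar W$. This is the analogue of a reward angle, with deals in place of actions.

The procedure $\mathtt{Elicit}(\delta,\ell,\mathscr B)$ takes a precision $\delta$, a length $\ell$, and a default procedure $\mathscr B$ fixed beforehand.

1. For $q=\lceil\log_2|\mathcal N|\rceil$ rounds, announce the dummy menu, whose rows are all uniform. Decode the reports through a fixed surjection $\Theta^q\to\mathcal N$ into an instance $\hat{\mathscr P}$, with operator $\hat\Psi$ and unit vector $\bar W'$.
2. With probability $\delta$, draw a deal from the distribution $(\mathbf 1+\bar W')/N$ and run it for $\ell$ rounds. Otherwise run $\mathscr B$ for $\ell$ rounds.

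Later play may depend on the dummy rounds only through $\hat{\mathscr P}$.

**Lemma 3.2.** *For $\delta\le1/4$, one can choose $\mathcal D$ and $\mathcal N$ independently of the instance, with $q\le C_0S^2\log(S/\delta)$, so that the following holds. Suppose $\kappa\ge\delta$, $\ell\ge C_0HS\log(S/\delta)$, and the procedure ends by round $T$. Then under every best response, almost surely, $|\hat\Psi-\Psi|\le\delta^9$ on all stages.*

*Proof.* See Appendix B.1.

### 3.4 Planning with profit sharing

A *state* $(w,r)$ consists of a nominal promise and a forecast of the principal's remaining reward. Let $\mathcal S_0=[0,1]\times\{0\}$. A pair $(w,r)\in[0,1]\times[-1,j+1]$ belongs to $\mathcal S_{j+1}$ if there is a finite lottery over triples $(\pi,c,r')$ such that:

- $(c(y),r'(y))\in\mathcal S_j$ for every $y$;
- the function $c^\circ=c-\delta^6(u+r'-r)$ takes values in $[0,1]$;
- in expectation over the lottery,
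$$|\mathbb E\hat\Psi(\pi,c)-w|\le\delta^9,\qquad\mathbb E\hat\Psi(\pi,c^\circ)\le\mathbb E\hat\Psi(\pi,c)+2\delta^9.\tag{2}$$

The last inequality says that the agent would gain almost nothing by betting against the forecast.

The procedure $\mathtt{Plan}(\hat\Psi,n,\delta)$ starts from a state in $\mathcal S_n$ whose forecast is within $1$ of the supremum. In each round it publicly draws a triple from the lottery of the current state, announces $\pi$, and moves to $(c(y),r'(y))$. If $\mathcal S_n$ is empty, it plays the dummy menu.

**Lemma 3.3.** *Suppose $10\delta\le\min\{\gamma,1-\gamma,1/n\}$ and $|\hat\Psi-\Psi|\le\delta^9$. Let an algorithm run $\mathtt{Plan}$ for a predetermined number $t\le n$ of rounds within the horizon. Whatever follows, under every best response the expected reward in these rounds is at least*
$$tg-\Delta_n(\delta)-20H\log(1/\delta).$$

*Proof.* See Appendix B.2.

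### 3.5 The full algorithm

> **Algorithm 1.** *Input:* a schedule $(n_k,\delta_k)_{k\ge1}$.
>
> Let $\hat\Psi_1$ be arbitrary. In epoch $k=1,2,\dots$, run
> $$\mathtt{Elicit}\big(\delta_{k+1},\,n_k,\,\mathtt{Plan}(\hat\Psi_k,n_k,\delta_k)\big)$$
> and call the reported operator $\hat\Psi_{k+1}$.

Each plan serves as the delay that protects the next estimate.

**Theorem 3.2.** *Under Assumption 2.1, Algorithm 1 has the following guarantees.*

*(a) (Every instance.) With $n_k=2^{2^k}$ and $\delta_k=n_k^{-k}$, for all $T\ge3$,*
$$\mathrm{Regret}(T)\le C(S^2+H)\log T\log\log T+C_{\mathscr P}.$$

*(b) (Worst case.) With $n_k=2^k$ and $\delta_k=e^{-\sqrt{n_k}}$, whenever $S\le T^{1/5}$ and $\kappa\ge1/T$,*
$$\mathrm{Regret}(T)\le C_\gamma T/\log T.$$

*Proof.* See Appendix B.3.

Part (a) escapes the usual $\sqrt T$ bandit bound because no mean is estimated from samples. The agent knows $F$, and his preferences over deals reveal what the principal needs.

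## 4 Regret lower bound

The additive constant in Theorem 3.2(a) cannot be made uniform, even against the smaller benchmark $\mathrm{OPT}_T$.

**Theorem 4.1.** *Let $\gamma\le2^{-16}$, $T\ge16$, and let $k$ be an integer with $1\le k\le\log_2(T/8)$. There are instances $\mathscr P_\xi$, $\xi\in[0,1/4]$, with $\kappa=1$, $|\Theta|=2$, $|\mathcal X|=4$, $|\mathcal A|=2k+1$ and $|\mathcal O|=k+3$, with the following property. For every algorithm that knows everything except $\xi$, there is a $\xi$ such that under every best response*
$$\mathrm{OPT}_T-\mathbb E\sum_{t\le T}u(o_t)\ \ge\ \frac{T^{1-1/k}}{48k}-1.$$

*Proof.* See Appendix C.

Taking $k=\lfloor\log_2(T/8)\rfloor$ gives $\Omega(T/\log T)$ with $S=O(\log^2T)$. This matches Theorem 3.2(b).

**The instances.** Put
$$\Lambda=(T/8)^{1/k}\ge2,\qquad p_i=\frac1{2\Lambda^i},\qquad L_i=\lceil2\Lambda^i\rceil\qquad(1\le i\le k).$$
The outcomes are $\mathsf G_1,\dots,\mathsf G_k,\mathsf B,\mathsf N_1,\mathsf N_2$. Set $u(\mathsf G_1)=1$, $u(\mathsf B)=0$, and $u=1/2$ elsewhere. The two types are equally likely.

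| Principal's action | Agent's reward | Outcome |
|---|---|---|
| gift | $1$ | $\mathsf N_1$ |
| pause | $1/4$ or $3/4$, by type | $\mathsf N_1$ |
| sanction | $0$ | $\mathsf B$ |
| work | $1/2-\gamma H\,\mathrm{cost}(a)$ | depends on $a$ |

Effort of *level* $j\in\{0,\dots,k\}$ produces $\mathsf G_i$ with probability $p_i$ for each $i\le j$, and $\mathsf B$ with probability $\sum_{i>j}p_i$. The remaining mass, which is at least $1/2$, is split equally between $\mathsf N_1$ and $\mathsf N_2$. The cost is $\sum_{i\le j}p_i(1-\gamma^{L_i})$.

Action $a_k$ is effort of level $k$. For $j<k$, action $a_j^\pm$ is effort of level $j$, with mass $\pm p_k$ moved from $\mathsf N_2$ to $\mathsf N_1$ and with $\pm p_k\xi$ added to the cost.

Intermediate levels need punishments that cancel their benefit. The top level never triggers punishment. However, it uses almost the whole range of promises, so inducing it requires $\Omega(T)$ digits of $\xi$.

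## 5 Conclusion

The principal's true optimum is learnable. Its regret is nearly logarithmic on each instance and of order $T/\log T$ in the worst case. Several questions remain.

- **Fixed size.** With $k$ fixed, the minimax regret lies between $T^{1-1/k}$ and $T/\log T$ up to constants. We also prove the lower bound only for small $\gamma$.
- **Computation.** We make no claim about running time.
- **Imperfect agents.** The analysis relies on the agent knowing the instance and optimizing exactly, as the source model assumes.

## Appendix A Proofs for the benchmark

### A.1 Proof of Lemma 2.1

Run two algorithms in succession, with the second ignoring the first. The concatenation of best responses is a best response, so $\mathrm{OPT}_T$ is superadditive. Fekete's lemma gives the first claim.

For the example, take uniform types in $\{1,\dots,K\}$, $\mathcal X=\{0,\dots,K\}$, a single agent action, and $u=o=\mathbf 1\{x=\theta\}$. The agent gets $0$ if $x=0$, gets $1/(1+\gamma)$ if $x=\theta$, and gets $1$ otherwise.

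Type $\theta$ values a lottery $p$ at $1-p(0)-\frac\gamma{1+\gamma}p(\theta)$. Let $p_\theta$ be the row he picks in a one-shot game. Summing the incentive constraints over all pairs gives $\sum_\theta p_\theta(\theta)\le\frac1K\sum_{\theta,\theta'}p_{\theta'}(\theta)\le1$. Hence $u_*=1/K$, attained by a constant action.

Now let the principal play the reported action until the first failure, and action $0$ afterwards. Before the last round, a lie yields a discounted total of $1$ and the truth yields at least $1$. Thus $\mathrm{OPT}_T\ge T-1$. ∎

### A.2 Comparing arbitrary stages with capped stages

In the rest of Appendix A, $n$ is large and $j<n$. Implied constants depend only on $\gamma$, except in A.3, where they may depend on the instance.

We use three facts. First, $\mathbb Ev\le1$ gives
$$\gamma\,\mathbb E_{\pi,\sigma}[1-c]\le1-Q(\pi,c,\sigma).\tag{3}$$
Second, if $\sigma$ is optimal for $(\pi,c)$ and $\tilde\sigma$ for $(\pi,\tilde c)$, adding the two optimality inequalities gives
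$$\mathbb E_{\pi,\tilde\sigma}[\tilde c-c]\ge\mathbb E_{\pi,\sigma}[\tilde c-c].\tag{4}$$
Third, let $i\le n$, $w\in[0,1-\gamma\rho]$ and $w'\in[0,1-\rho]$. Write $w'$ as a mixture of $w$ and an endpoint of the domain. Concavity gives
$$J_i(w)-J_i(w')\le\begin{cases}n(w-w')/w,&w'<w,\\ nH(w'-w)/(1-w),&w'>w.\end{cases}\tag{5}$$
The second case uses $1-\gamma\rho-w\ge(1-\gamma)(1-w)$.

For $\rho\le\varepsilon\le n^{-9}$, define
$$\psi_\varepsilon(w)=w-\rho+(\rho+\varepsilon)(1-w),\qquad h_j^\varepsilon=J_j\circ\psi_\varepsilon.$$
The affine map $\psi_\varepsilon$ sends $[0,1]$ onto $[\varepsilon,1-\rho]$, and $1-\psi_\varepsilon(w)\ge(1-w+\rho)/2$. The function $h_j^\varepsilon$ is concave. Call a stage *high* if its value exceeds $1-n^{-6}$.

**Lemma A.1.** *Let $(\pi,c)$ have value $w$, and let $\mathbb E$ refer to an optimal response.*

*(a) If the stage is high, then $\mathbb E[u+h_j^\varepsilon(c)]\le h_{j+1}^\varepsilon(w)+O(n^{-2})$.*

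*(b) If it is not high and $\tilde w\ge0$ satisfies $|\tilde w-w|\le\varepsilon$, then $J_{j+1}(\tilde w)\le h_{j+1}^\varepsilon(w)+O(n^{-2})$.*

*Proof.* For (b), note that $(1-2\varepsilon)\tilde w\le\psi_\varepsilon(w)\le\tilde w+2\varepsilon$ and $1-\tilde w\ge n^{-6}/2$, and apply (5).

For (a), put $D=1-w+\rho\le2n^{-6}$, $\eta=n^3\varepsilon D$ and $\phi=(u+h_j^\varepsilon(c))/n\in[0,1]$. Let
$$\tilde c=\psi_\varepsilon(c)-\eta(1-\phi),\qquad\text{so that}\qquad\tilde c-c=-\rho-\eta+(\rho+\varepsilon)(1-c)+\eta\phi.$$
The stage $(\pi,\tilde c)$ is capped. Let $\tilde w$ be its value, and let $\tilde{\mathbb E}$ refer to an optimal response to it. Then $\tilde w\ge1-D-\eta\ge1-2D$. Since $1-\tilde c\ge(1-c)/2$, (3) gives $\tilde{\mathbb E}[1-c]\le4D/\gamma$. By (4),
$$\tilde{\mathbb E}\phi\ge\mathbb E\phi-\frac{2\varepsilon}{\eta}\cdot\frac{4D}\gamma=\mathbb E\phi-O(n^{-3}).$$
By (5), $J_j(\tilde c)\ge h_j^\varepsilon(c)-n\eta/\varepsilon\ge h_j^\varepsilon(c)-2n^{-2}$. Therefore
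$$J_{j+1}(\tilde w)\ge\mathbb E[u+h_j^\varepsilon(c)]-O(n^{-2}).$$

It remains to move from $\tilde w$ to $\psi_\varepsilon(w)\in[1-D,\,1-D+2\varepsilon D]$. A downward move has length at most $D$. An upward move has length at most $2\varepsilon D+\eta$, and in that case $1-\tilde w\ge D/2$. By (5), either move costs $O(n^{-2})$. ∎

For both parts of Lemma 3.1, fix an algorithm whose horizon $T$ is a multiple of $n$, together with a best response. Cut time into blocks of $n$ rounds. By (1), every stage that occurs has $\max c<1$. Jensen's inequality and (1) also give
$$\mathbb E\big[h_{j+1}^\varepsilon(\Psi(\pi_t,c_t))\mid\text{past}\big]\le h_{j+1}^\varepsilon(w_t)\tag{6}$$
whenever $\varepsilon$ is determined by the past.

### A.3 Proof of Lemma 3.1(a)

**Reference stages.** The *pattern* of a stage with optimal response $\sigma$ is the pair $(\sigma,\operatorname{supp}\pi)$. There are finitely many patterns. For each pattern realized by some stage with $\max c<1$, fix one such stage $(\pi^{\rm ref},c^{\rm ref})$. Choose $\alpha\in(0,1/2]$ so that every positive entry of every $\pi^{\rm ref}$, and every entry of every $1-c^{\rm ref}$, is at least $\alpha$. Put $\lambda=(1-\gamma)\alpha^2/4$.

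**One round.** Consider a stage of value $w$ that is not high, with the response $\sigma$ that the agent uses. Set $c=0$ on observations of probability zero. This preserves the value and the optimality of $\sigma$.

Call the round *risky* if some $y=(s,x,o)$ has $c(y)>1/2$ and $\pi(s,x)>\lambda$. In a risky round $\mathbb P(c>1/2)\ge p_0$, where $p_0$ is $\lambda$ times the smallest positive entries of $f$ and of $F$. Put $\varepsilon'=\lambda\varepsilon$ in a risky round and $\varepsilon'=\varepsilon$ otherwise. We claim that if $\varepsilon'\ge\rho$, then
$$\mathbb E[u+h_j^{\varepsilon'}(c)]\le h_{j+1}^\varepsilon(w)+O(n^{-2}).\tag{7}$$

Let $\beta=(1-\gamma)\varepsilon$, and use the reference stage with the same pattern. On the common support define
$$\tilde\pi=(1-\beta)\pi+\beta\pi^{\rm ref},\qquad\beta_y=\frac{\beta\pi^{\rm ref}(s,x)}{\tilde\pi(s,x)},\qquad\tilde c=(1-\beta_y)c+\beta_yc^{\rm ref}+\varepsilon',$$
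and set $\tilde\pi=\tilde c=0$ elsewhere. Every response $\sigma'$ satisfies
$$Q(\tilde\pi,\tilde c,\sigma')=(1-\beta)Q(\pi,c,\sigma')+\beta Q(\pi^{\rm ref},c^{\rm ref},\sigma')+\gamma\varepsilon'.$$
So $\sigma$ remains optimal, and the new value $\tilde w$ is within $\varepsilon$ of $w$.

Whenever $c(y)>1/2$, we have
$$\alpha\beta_y\ge4\lambda\varepsilon/\tilde\pi(s,x)\ge2\varepsilon'.\tag{8}$$
Here we used $\tilde\pi(s,x)\le1$ in a risky round and $\tilde\pi(s,x)\le2\lambda$ otherwise. Thus $1-\tilde c\ge\varepsilon'\ge\rho$ where $c>1/2$, and $1-\tilde c\ge\alpha-\varepsilon'\ge\rho$ where $c\le1/2$. The new stage is capped.

On the support, $\tilde c\ge(1-\beta_y)\psi_{\varepsilon'}(c)$. Using (8) where $c>1/2$, we also have
$$\tilde c-\psi_{\varepsilon'}(c)\le\beta_y(1-\alpha-c)+2\varepsilon'\le(\beta_y+4\varepsilon')(1-c).$$
By (5), $J_j(\tilde c)\ge h_j^{\varepsilon'}(c)-2nH(\beta_y+4\varepsilon')$. Since $\mathbb E_{\tilde\pi,\sigma}\beta_y=\beta$ and $\tilde\pi\ge(1-\beta)\pi$,
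$$J_{j+1}(\tilde w)\ge\mathbb E_{\tilde\pi,\sigma}[u+J_j(\tilde c)]\ge\mathbb E_{\pi,\sigma}[u+h_j^{\varepsilon'}(c)]-O(n\varepsilon).$$
Lemma A.1(b) now proves (7). High stages count as not risky, and satisfy (7) by Lemma A.1(a).

**One block.** Start a counter at $i=0$ and use $\varepsilon=n^{-9}\lambda^i$. If the next promise exceeds $1/2$, reset the counter to $0$. By (5), the reset increases $h_j^\varepsilon$ at that promise by $O(n^{-8})$. Otherwise, add one to the counter if the round was risky.

Stop when the counter reaches $I=\lceil3\log n/p_0\rceil$. This requires $I$ successive risky rounds without a reset, so it has probability at most $n(1-p_0)^I\le n^{-2}$.

Suppose $\rho\le n^{-9}\lambda^I$, which holds when $\rho\le n^{-C_{\mathscr P}}$. Then (6) and (7) telescope until the stopping time. The expected reward of the block is therefore at most $\bar J_n+O(1/n)+n\cdot n^{-2}\le\bar J_n+1$. Hence $\mathrm{OPT}_T\le(T/n)(\bar J_n+1)$. Let $T\to\infty$. ∎

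### A.4 Proof of Lemma 3.1(b)

Take $\varepsilon=\rho\le n^{-9}$ and write $h_j=h_j^\rho$.

**Step 1: $J_j$ varies only logarithmically.** We claim that $\bar J_j-J_j(w)\le R$ on $[\rho,1-\rho]$, where $R=O(\log(1/\rho))$.

Induction on $i$ shows that $J_{j+i}(w)\ge J_j(1/2)$ whenever $w\le1-\rho$ and $\min\{w,1-w\}\ge\gamma^i/2$. The inductive step has three cases:

- if $w<\gamma/2$, use the stage $(\pi^-,w/\gamma)$;
- if $w>1-\gamma/2$, use $(\pi^+,1-(1-w)/\gamma)$;
- otherwise mix $(\pi^-,1/2)$ and $(\pi^+,1/2)$.

Let $M=\max_{j\le n}(\bar J_j-J_j(1/2))$. Since $\bar J_{j+1}\le\bar J_j+1$, such $w$ satisfy $\bar J_j-J_j(w)\le i+M$, and this is trivial when $j<i$. For every $w^*\in[0,1-\rho]$ we can write $1/2=w^*/3+2w/3$ with $w\in[1/4,3/4]$. Concavity then gives $M\le\frac23(O(1)+M)$. So $M=O(1)$, and the claim follows.

**Step 2: one round.** Consider a stage of value $w$ that is not high. Put
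$$Z=\{c>1-\sqrt\rho\},\qquad\phi=\frac{u+h_j(c)-\bar J_j+R}{R+1}\in[0,1],$$
$$\tilde c=c+\rho\big(1+(1-\gamma)\phi\mathbf 1_{Z^c}-2\cdot\mathbf 1_Z\big).$$
Then $\tilde c\in[\rho,1-\rho]$, and the value of $(\pi,\tilde c)$ is within $\gamma(2-\gamma)\rho\le\rho$ of $w$. By (4), an optimal response to the new stage satisfies
$$\tilde{\mathbb E}[\phi\mathbf 1_{Z^c}]\ge\mathbb E\phi-3H\,\mathbb P(Z).$$
Off $Z$ we have $0\le\tilde c-\psi_\rho(c)\le3\rho$, so (5) gives $J_j(\tilde c)\ge h_j(c)-6nH\sqrt\rho$. On $Z$ we use Step 1. In both cases,
$$u+J_j(\tilde c)\ge\bar J_j-R+(R+1)\phi\mathbf 1_{Z^c}-O(n^{-2}).$$
Taking $\tilde{\mathbb E}$ and applying Lemma A.1(b) gives
$$\mathbb E[u+h_j(c)]\le h_{j+1}(w)+O(\log(1/\rho))\,\mathbb P(Z)+O(n^{-2}).$$
High stages are covered by Lemma A.1(a). Telescoping with (6) over all blocks,
$$\mathbb E\sum_tu(o_t)\le\frac Tn\bar J_n+O(\log(1/\rho))\,\nu(\rho)+O(T/n^2).\tag{9}$$
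Here $\nu(\rho)$ is the expected number of rounds that are not high and have $w_{t+1}>1-\sqrt\rho$.

**Step 3: choosing the cap.** The function $\Phi(w)=\max\{0,\log(n^{-6}/(1-w))\}$ is convex, and vanishes at the value of every stage that is not high. On a high stage, (3) and Jensen's inequality give $\mathbb E\Phi(c)\ge\Phi(\Psi(\pi,c))-\log(1/\gamma)$. With (1), this yields
$$\mathbb E\Phi(w_{t+1})\ge\mathbb E\Phi(w_t)-\log(1/\gamma)+\mathbb E[\Phi(w_{t+1});\ \text{round }t\text{ is not high}].$$
Since $\Phi(w_{T+1})=0$, the last terms sum to at most $T\log(1/\gamma)$.

Let $L$ range over the $\Omega(\log n)$ powers of two in $[6\log n,\sqrt n/4]$. A round counted by $\nu(e^{-4L})$ has $\Phi(w_{t+1})\ge L$. Since $\sum_LL\,\mathbf 1\{\Phi\ge L\}\le2\Phi$,
$$\sum_LL\,\nu(e^{-4L})\le2T\log(1/\gamma).$$
So some $L$ has $L\,\nu(e^{-4L})=O(T/\log n)$. Apply (9) with $\rho=e^{-4L}\ge e^{-\sqrt n}$. Replacing $\rho$ by $e^{-\sqrt n}$ only increases $\bar J_n$. Take the supremum over algorithms and best responses, and let $T\to\infty$. Bounded $n$ is covered by $\Delta_n\le n$. ∎

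## Appendix B Proofs for the regret upper bounds

### B.1 Proof of Lemma 3.2

**The deals.** If $\kappa\ge\delta$, then $|v|\le1/\delta$, so $\Psi$ is $(2|\mathcal X|/\delta)$-Lipschitz in $(\pi,c)$ for the supremum norm. Take a net of stages of radius $\delta^{10}/(8|\mathcal X|)$ that contains $(\pi,0)$ for every deterministic $\pi$. Let $\mathcal D$ consist of all deals built on this net. Then $\log N=O(S\log(S/\delta))$.

For deterministic $\pi$, the deal $(\pi,0,\pi,\pi)$ is worth $\mu(\pi)$. Hence every instance has $\min W=0$ and $\max W=1$. In particular, the norm $\omega$ of the centered vector lies in $[1/2,\sqrt N]$.

**The codebook.** An instance has at most $4S$ parameters in $[0,1]$. Each unnormalized value $\kappa W(D)+\underline V$ is $O(S)$-Lipschitz in them. So $\bar W$ is $O(S\sqrt N/\delta)$-Lipschitz on the instances with $\kappa\ge\delta$.

Put $\alpha=\delta^9/(32\sqrt N)$. This class has a subset $\mathcal N$, with $\log|\mathcal N|=O(S^2\log(S/\delta))$, that approximates every $\bar W$ in the class within Euclidean distance $\alpha$.

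**The report.** Reports in dummy rounds do not affect current payoffs. Since $\gamma>0$, the agent sends a codeword that maximizes his subsequent promise. All promises lie in $[0,1]$, so play after the next $\ell$ rounds changes this promise by at most $\gamma^\ell$. Up to that error and a term independent of the codeword, the promise equals
$$\frac\delta N\langle\bar W',W\rangle=\frac{\delta\omega}N\Big(1-\tfrac12\|\bar W'-\bar W\|_2^2\Big).$$
His codeword therefore satisfies
$$\|\bar W'-\bar W\|_2^2\le\alpha^2+8N\gamma^\ell/\delta\le4\alpha^2,$$
where the last step holds for large enough $C_0$.

**From the angle to the operator.** We have $W=(\bar W-\min\bar W)/(\max\bar W-\min\bar W)$, with denominator at least $N^{-1/2}$. The reported vector $W'$ satisfies the same identity. Thus $\|W-W'\|_\infty\le8\alpha\sqrt N=\delta^9/4$.

In particular, the reported instance values the true menus $\pi^+$ and $\pi^-$ within $\delta^9/4$ of $1$ and $0$. For a stage in the net,
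$$\Psi(\pi,c)=W(\pi,c,\pi^+,\pi^-),\qquad|\hat\Psi(\pi,c)-W'(\pi,c,\pi^+,\pi^-)|\le\delta^9/4.$$
So the two operators differ by at most $\delta^9/2$ on the net, and by at most $\delta^9$ everywhere. ∎

### B.2 Proof of Lemma 3.3

**Step 1: the initial forecast is large.** Define $J_j$ with $\rho=\delta$. We prove by induction on $j\le n$ that
$$(w',\,J_j(w)-j\delta)\in\mathcal S_j\quad\text{whenever } w\in[0,1-\delta]\text{ and }|w'-w-\delta^4|\le\delta^5.$$
This is clear for $j=0$. For the inductive step, put $r=J_{j+1}(w)-(j+1)\delta$. Take a lottery that is $\delta/2$-optimal for $J_{j+1}(w)$. With a probability $p\le\delta/(2n)$ chosen below, replace its draw by $(\pi^+,1-\delta)$.

For each resulting stage $(\pi,c_0)$, with its optimal response $\sigma$, set
$$r'=J_j(c_0)-j\delta,\qquad A=u+r'-r,\qquad c=c_0+\delta^4+\delta^6A.$$
Then $|A|\le1/\delta$, so $(c(y),r'(y))\in\mathcal S_j$ by induction. Also $\mathbb EA\ge\delta/2-pn\ge0$.

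Since $c^\circ=c_0+\delta^4$, the response $\sigma$ is optimal for $(\pi,c^\circ)$. Hence
$$\mathbb E\Psi(\pi,c)\ge\mathbb E\Psi(\pi,c^\circ)+\gamma\delta^6\,\mathbb EA\ge\mathbb E\Psi(\pi,c^\circ).$$

At $p=0$, the mean $\mathbb E\Psi(\pi,c)$ is at most $w+\gamma(\delta^4+\delta^5)\le w'$. At $p=\delta/(2n)$, it is at least $w+p(1-\gamma)\delta\ge w'$, because $c\ge c_0$. So some $p$ makes it equal to $w'$, and (2) follows.

The initial forecast is therefore at least $\bar J_n-2\ge ng-\Delta_n(\delta)-2$.

**Step 2: forecasts are met.** Run the plan for $t\le j$ rounds from any state $(w,r)\in\mathcal S_j$. Let $d_i$ be the largest gap between the true and nominal promises when $i$ of these rounds remain. Then $d_0\le1$, and (1) and (2) give $d_{i+1}\le2\delta^9+\gamma d_i$. So $d_i\le2\delta^8$ for all $i\ge b:=\lceil8H\log(1/\delta)\rceil$.

Suppose $t\ge b$. In each of the first $t-b$ rounds, the agent's actual response $\sigma$ is within $4\delta^8$ of optimal for the nominal stage. Write $A$ for the reward plus the change in the forecast. Then
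$$\Psi(\pi,c^\circ)\ge Q(\pi,c^\circ,\sigma)\ge\Psi(\pi,c)-4\delta^8-\gamma\delta^6\,\mathbb E_{\pi,\sigma}A.$$
Averaging over the lottery and using (2) gives $\mathbb EA\ge-5\delta^2/\gamma\ge-\delta$. Summing, the expected reward is at least
$$r-\mathbb Er_{\rm end}-1,\tag{10}$$
where $r_{\rm end}$ is the forecast of a state in $\mathcal S_{j-t+b}$.

**Step 3: stopping early.** Apply (10) to a separate game with horizon $t=j$. There $r_{\rm end}\le b$, so every state in $\mathcal S_j$ has
$$r\le\mathrm{OPT}_j+b+1\le jg+b+1.$$
Now apply (10) with $j=n$. The expected reward is at least
$$ng-\Delta_n(\delta)-2-\big[(n-t+b)g+b+1\big]-1\ \ge\ tg-\Delta_n(\delta)-2b-4.$$
This bound is trivial when $t<b$. Finally, $2b+4\le20H\log(1/\delta)$. ∎

### B.3 Proof of Theorem 3.2

Call epoch $k\ge2$ *good* if
$$10\delta_k\le\min\{\gamma,1-\gamma,\kappa,1/n_k,1/S\}\quad\text{and}\quad n_{k-1}\ge C_0HS\log(S/\delta_k).$$
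If a good epoch begins, then $\hat\Psi_k$ is accurate by Lemma 3.2. All phase lengths are deterministic. By Lemma 3.3, the epoch contributes at most
$$C_0S^2\log(S/\delta_{k+1})+\delta_{k+1}n_k+\Delta_{n_k}(\delta_k)+20H\log(1/\delta_k)\tag{11}$$
to the regret, even if the horizon cuts it short. Epoch $k\ge2$ begins only if $n_{k-1}\le T$.

(a) All but finitely many epochs are good and, by Lemma 3.1(a), have $\Delta_{n_k}(\delta_k)\le1$. The exceptions cost $C_{\mathscr P}$. For the others, (11) is $O((S^2+H)k2^k)$. Sum over $2^k\le2\log_2T$.

(b) We may assume that $T$ is large in terms of $\gamma$. Every epoch with $n_k\ge\sqrt T$ is then good. There are $O(S^2\sqrt T)=O(T^{9/10})$ dummy rounds for reporting in total, and the earlier epochs contain at most $2\sqrt T$ other rounds. By Lemma 3.1(b), the remaining terms of (11) sum to at most $\sum_{2^k\le2T}C_\gamma2^k/k=O(C_\gamma T/\log T)$. ∎

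## Appendix C Proof of Theorem 4.1

Here $v=V$, and $V\ge1/4$ except under a sanction. In a work round the agent maximizes $\mathbb E_ac-\mathrm{cost}(a)$, where $c(o)$ is the promise that follows outcome $o$.

**Step 1: an informed principal earns well above $T/2$.** She plays in cycles, each beginning with one work round.

- After $\mathsf G_i$, she gives $L_i$ gifts.
- After $\mathsf B$, she sanctions forever.
- After $\mathsf N_2$, she pauses once.
- After $\mathsf N_1$, she gives one gift with probability $2H\xi$ and otherwise pauses once.

She starts cycles up to round $\lfloor T/2\rfloor$ and pauses once the last one ends. Every cycle fits in the horizon, since $L_k=\lceil T/4\rceil$.

In each work round, $c(\mathsf G_i)\ge1-\gamma^{L_i}$, $c(\mathsf B)=0$ and $c(\mathsf N_1)-c(\mathsf N_2)=\xi$. So always choosing $a_k$ is a best response. Under it, the mean cycle length is at most $2+\sum_ip_iL_i\le4k$. By Wald's identity, the expected number of cycles is at least $T/(12k)$. Each cycle earns $p_1/2$ in expectation above the baseline of $1/2$ per round. Therefore
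$$\mathrm{OPT}_T\ge\frac T2+\frac T{48k\Lambda}\ge\frac T2+\frac{T^{1-1/k}}{48k}.\tag{12}$$

**Step 2: lower levels bring no net gain.** Fix any algorithm and best response. Suppose the agent chooses $a_j^\pm$ in a work round $t$, with $1\le j<k$. Comparison with $a_{j-1}^\pm$ gives
$$c(\mathsf G_j)-c(\mathsf B)\ge1-\gamma^{L_j}.$$
By (1), at least $L_j$ rounds remain and $c(\mathsf B)\le\gamma^{L_j}$.

Given outcome $\mathsf B$, round $t+i$ is therefore not a sanction with probability at most $4H\gamma^{L_j-i+1}$. These probabilities sum to at most $4\gamma H^2\le1/2$ over $1\le i\le L_j$. So with probability at least $p_{j+1}/2$, round $t$ is followed immediately by $L_j$ sanctions.

Such runs are disjoint for different work rounds, and each sanction earns $1/2$ below the baseline. The expected loss attached to round $t$ is thus at least $p_{j+1}L_j/4\ge p_1/2$, which cancels its expected gain. Gifts, pauses and work at level $0$ earn at most the baseline. Hence
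$$\mathbb E\sum_tu(o_t)\le\frac T2+T\,\mathbb P(a_k\text{ is chosen in some work round}).\tag{13}$$

**Step 3: the top level is almost never induced.** If $a_k$ is chosen in a work round, comparison with $a_{k-1}^+$ and $a_{k-1}^-$ gives
$$|c(\mathsf N_1)-c(\mathsf N_2)-\xi|\le c(\mathsf G_k)-c(\mathsf B)-1+\gamma^{L_k}\le\gamma^{L_k}.\tag{14}$$
Let $E_\xi$ be the set of public histories along which (14) holds in some work round.

Fix a public history. Its promises depend on $\xi$ only through the agent's rewards, so they are Lipschitz in $\xi$ with constant $\gamma Hp_k\le1/4$. Thus $c(\mathsf N_1)-c(\mathsf N_2)-\xi$ decreases in $\xi$ at rate at least $1/2$. The history therefore lies in $E_\xi$ for a set of $\xi$ of measure at most $4T\gamma^{L_k}$.

Let $\mathbb Q$ be the law of the public history when the algorithm faces uniform reports, and work outcomes are drawn from the average of the laws of $a_k$, $a_0^+$ and $a_0^-$. This law does not depend on $\xi$. By Fubini's theorem, some $\xi\in[0,1/4]$ has $\mathbb Q(E_\xi)\le16T\gamma^{T/4}$.

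The outcome law of every action is at most $3$ times that average, and the probability of any report is at most twice its probability under $\mathbb Q$. So under any strategy, the public history has density at most $6^T$ with respect to $\mathbb Q$. Since $\gamma\le2^{-16}$, the last term of (13) is at most $16T^2(3/8)^T\le1$. Combining this with (12) proves the theorem. ∎
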